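# How Many Random Scalarizations Does Interactive Multi-Objective Off-Policy Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A system designer who cannot write down her utility can still accept or reject policies. The IMO³ algorithm learns from $T$ such answers, asking only about policies that are optimal for $L$ random scalarizations. Its existing guarantee assumes that the best policy is one of these. We remove this assumption and determine the worst-case simple regret. With $d$ objectives, $K$ actions, and any number of contexts, it is

$$T^{-1/2}+L^{-1/m}+\big(T^{-1/2}L^{-m/(d-1)}\big)^{1/(m+1)},\qquad m=\min\{d-1,\max\{1,K-2\}\},$$

up to a factor $O(d)$ in either direction. For a fixed number of actions, polynomially many scalarizations and answers therefore suffice in every dimension. However, attaining the rate $T^{-1/2}$ takes order $T^{(d-1)/2}$ scalarizations, even with two actions. The lower bound holds for all scalarizations chosen in advance and for adaptive questioning. We also find the worst-case rate of the random trade-off baseline, which shows that G-optimal design improves the exponent of the regret.

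## 1 Introduction

Choosing a policy for a recommender or a portfolio means balancing several objectives, and often only the system designer knows the right balance. Wang et al. [2022] proposed IMO³ for learning it from her feedback. The algorithm estimates policy values from logged data and *pre-selects* the optimal policies of $L$ random linear scalarizations. It then asks the designer $T$ questions, drawn from a G-optimal design on these policies, and optimizes the fitted utility.

Two budgets are involved. The first is the designer's time, $T$. The second is the number of policy optimizations, $L$, which can all run in parallel before she is consulted. The analysis of Wang et al. addresses the first budget, under the assumption that pre-selection has found the policy that is best for her. No value of $L$ guarantees this on all instances. A covering argument shows that order $\varepsilon^{-(d-1)}$ scalarizations find an $\varepsilon$-optimal policy, which suggests that the method is limited to a few objectives.

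The final policy of IMO³, however, need not be pre-selected. The pre-selected policies only have to make *informative questions*. We ask how many scalarizations this takes, and find that the answer depends on the number of actions. With two or three actions, $L=O(d/\varepsilon)$ and $T=O(d^2/\varepsilon^4)$ suffice for any number of contexts. More generally, we determine the whole trade-off between $L$ and $T$, for all $d$ and $K$. Our main tool is a dimension-free inequality that bounds the width of the set of policy values in terms of its random extreme points.

## 2 Problem Formulation

There are $d\ge2$ objectives, $K\ge2$ actions, and a finite context set $\mathcal X$. The policy space $\Pi$ consists of all stochastic policies. The estimated value of $\pi\in\Pi$ is

$$\hat V(\pi)=\sum_{x\in\mathcal X}p_x\sum_{a=1}^K\pi(a\mid x)\,q(x,a),$$

where $p$ is a positive probability vector and $q(x,a)\in\mathbb R^d$. The direct, doubly robust, and unclipped inverse propensity estimators all have this form. Clipping is treated in Appendix A.

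The designer has an unknown scalarization $\theta_*$. When shown a vector $v$, she accepts it with probability $h(\theta_*^\top v)$, independently of the past, where $h(z)=1/(1+e^{-z})$. An *instance* is a triple $(p,q,\theta_*)$. We normalize it so that $\|q(x,a)\|\le1$ and $\|\theta_*\|\le1$ in the Euclidean norm.

Let $v(\theta)$ be the estimated value of a policy that maximizes $\theta^\top\hat V(\pi)$, with ties broken arbitrarily. We study the following algorithm.

> **Algorithm 1: IMO³** [Wang et al., 2022]
> 1. Draw $\theta_1,\dots,\theta_L$ independently and uniformly from the unit ball, and let $v_i=v(\theta_i)$.
> 2. Compute a G-optimal design $\alpha$ on $v_1,\dots,v_L$, within their span.
> 3. For $t=1,\dots,T$, draw $X_t\sim\alpha$, present it, and observe $Y_t\in\{0,1\}$.
> 4. Compute a maximum likelihood estimate $\hat\theta$.
> 5. Return $\tilde\pi\in\arg\max_{\pi\in\Pi}\hat\theta^\top\hat V(\pi)$.

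We maximize the likelihood over the unit ball, so that $\hat\theta$ always exists. Only the direction of $\theta_i$ matters, and thus $v_i$ has the law of $v(g)$ for $g\sim N(0,I_d)$.

Our performance measure is the simple regret in estimated values,

$$\hat R=\theta_*^\top v(\theta_*)-\theta_*^\top\hat V(\tilde\pi).$$

The regret in true values $V$ differs from $\hat R$ by at most $2\sup_\pi|\theta_*^\top(\hat V(\pi)-V(\pi))|$. This off-policy error depends on neither $L$ nor $T$, so we set it aside.

Throughout, $n=d-1$, $m=\min\{n,\max\{1,K-2\}\}$, and

$$\Phi(\tau,\rho)=\tau+\rho^{1/m}+\big(\tau\rho^{m/n}\big)^{1/(m+1)}.$$

The exponents in each term sum to at most one. Hence $\Phi$ is concave and nondecreasing on $[0,\infty)^2$, and $\Phi(a\tau,a\rho)\le a\,\Phi(\tau,\rho)$ for $a\ge1$.

## 3 General Approach

Define the *width* in direction $u$ as

$$w(u)=\max_{\pi}u^\top\hat V(\pi)-\min_{\pi}u^\top\hat V(\pi).$$

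Since $\tilde\pi$ is optimal for $\hat\theta$,

$$\hat R\le(\theta_*-\hat\theta)^\top\big(v(\theta_*)-\hat V(\tilde\pi)\big)\le w(\theta_*-\hat\theta).\tag{1}$$

The feedback controls the estimation error along the vectors $v_i$. A large regret therefore requires a direction $u$ in which the width is large and every $|u^\top v_i|$ is small. We describe informally two ways in which this happens.

First suppose that feedback is unlimited. Take one context whose action values form a flat pyramid, with an $m$-dimensional simplex as its base and an apex at height $\varepsilon$. A random scalarization selects the apex with probability of order $\varepsilon^m$. Until that happens, no question reveals whether the designer likes height. The pyramid uses $m+2$ actions, which explains the exponent $K-2$.

Now suppose that feedback is limited, and take many contexts whose pyramids have independently rotated bases. A typical scalarization selects the apex in an $\varepsilon^m$ fraction of the contexts. The hidden direction is then visible, but only at size $\varepsilon^{m+1}$. The most nearly vertical of $L$ scalarizations raises this to $\varepsilon^{m+1}L^{m/n}$, and the signal must exceed $T^{-1/2}$ to be detected.

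The next section shows that no arrangement of contexts is worse than these two.

## 4 Random Scalarizations and Width

**Theorem 1.** *Let $\|u\|\le1$ and $\tau,\rho\ge0$. If $\mathbb P(|u^\top v(g)|>\tau)\le\rho$ for $g\sim N(0,I_d)$, then*

$$w(u)\le C_0\,\Phi(\tau,\rho),$$

*where $C_0$ is an absolute constant.*

The proof is in Appendix A and gives $C_0=4032$, which we have not optimized.

The number of actions enters through ties. In each context, the highest and lowest actions in direction $u$ are both optimal on a cone of scalarizations of codimension $m$. Near this cone, reversing the $u$-component of $g$ changes the context's contribution substantially.

The difficulty is that the cones of different contexts can overlap in any pattern. Heavy overlap gives a strong but rare signal, and light overlap gives a weak but frequent one. We handle all patterns together by measuring how far a scalarization must move to reach a prescribed fraction of the cones.

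## 5 Regret Analysis

### 5.1 Upper Bound

**Theorem 2.** *There is an absolute constant $C$ such that, for every instance and all $L,T\ge1$, IMO³ satisfies*

$$\mathbb E\hat R\le C\,\Phi\Big(\frac d{\sqrt T},\frac dL\Big)\le Cd\,\Phi\Big(\frac1{\sqrt T},\frac1L\Big).$$

The proof is in Appendix B. The bound involves no minimum gap and no assumption on the outcome of pre-selection. Its three terms account for feedback noise, directions that pre-selection misses, and directions that it exposes too faintly.

In particular, for an absolute constant $C'$, the expected regret is at most $\varepsilon\le1$ when

$$L\ge d\,(C'/\varepsilon)^m\qquad\text{and}\qquad T\ge d^2(C'/\varepsilon)^{2m+2}.$$

Both budgets are polynomial in $d$ and $1/\varepsilon$ for fixed $K$.

### 5.2 Lower Bound

We call an algorithm *oblivious* if it has two properties. It chooses nonzero $\theta_1,\dots,\theta_L$ independently of the instance, and it presents only vectors in the convex hull of $v(\theta_1),\dots,v(\theta_L)$. The scalarizations may be deterministic or have any joint distribution. After choosing them, the algorithm may inspect all of $(p,q)$, adapt its questions to earlier answers, and return any policy.

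**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $d,K\ge2$, all $L,T\ge1$, and every oblivious algorithm, some instance has*

$$\mathbb E\hat R\ge\frac cd\,\Phi\Big(\frac1{\sqrt T},\frac1L\Big).$$

The proof is in Appendix B. For fixed $d$, IMO³ is thus minimax optimal among oblivious algorithms, up to constants. Neither a grid of scalarizations nor adaptive questioning improves its worst-case rate. Regret of order $\varepsilon$ is achievable exactly when

$$T\gtrsim\varepsilon^{-2},\qquad L\gtrsim\varepsilon^{-m},\qquad T\,L^{2m/(d-1)}\gtrsim\varepsilon^{-(2m+2)}.$$

The last condition is the rate of exchange between computation and the designer's time. At the smallest question budget, $T\asymp\varepsilon^{-2}$, it forces $L\gtrsim\varepsilon^{-(d-1)}$ for every $K$. When $m<d-1$, further questions reduce the required $L$ until it reaches $\varepsilon^{-m}$.

## 6 Baselines

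Wang et al. [2022] compare IMO³ empirically with two random designs. *Rand-P* presents a uniformly random policy in each round. *Rand-T* presents $v(g_t)$ for a fresh $g_t\sim N(0,I_d)$. Both finish with steps 4 and 5 of Algorithm 1. The results in this section are proved in Appendix C.

**Theorem 4.** *For $T\ge2$, the worst-case expected regret of Rand-T is, up to factors depending only on $d$,*

$$\varepsilon_T=\begin{cases}T^{-1/(d+1)}&\text{if }d<2m+1,\\(T\log T)^{-1/(d+1)}&\text{if }d=2m+1,\\T^{-1/(2m+2)}&\text{if }d>2m+1.\end{cases}$$

*The worst-case expected regret of Rand-P is at least $1/4$ for every $T$.*

| Setting | IMO³ | Rand-T |
|---|---|---|
| $d=2$ | $T^{-1/2}+L^{-1}$ | $T^{-1/3}$ |
| $d=3$, $K\ge4$ | $T^{-1/2}+L^{-1/2}$ | $T^{-1/4}$ |
| $d\ge4$, $K\le3$ | $T^{-1/2}+L^{-1}+T^{-1/4}L^{-1/(2d-2)}$ | $T^{-1/4}$ |
| $K\ge d+1$ | $T^{-1/2}+L^{-1/(d-1)}$ | $T^{-1/(d+1)}$ |

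*Table 1: Worst-case rates for fixed $d$. The benchmarks of Wang et al. [2022] fall in the first two rows.*

When $L=T$, the two methods solve the same number of policy optimizations and differ only in the G-optimal reweighting. The regret exponent of IMO³ is then

$$\min\Big\{\frac12,\ \frac1m,\ \frac{n+2m}{2n(m+1)}\Big\}.$$

For every $d$ and $K$, this is strictly larger than the exponent $1/\min\{n+2,2m+2\}$ of Rand-T.

Another natural variant samples only nonnegative weights, since the designer may be known to value every objective. This brings back the curse of dimensionality.

**Claim 1.** *Suppose that step 1 samples uniformly from the nonnegative part of the unit ball. For every $L$, there is an instance with one context, two actions, and $\theta_*\ge0$ on which $\mathbb E\hat R\ge L^{-1/(d-1)}/(16\sqrt d)$, whatever the budget $T$.*

## 7 Related Work

The closest work is Wang et al. [2022], from which we take the model, the algorithm, and the baselines. Their bound depends on the smallest gap among the pre-selected policies and assumes that these include the optimum. It does not quantify how large $L$ must be.

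Random scalarizations are commonly analyzed as a way to approximate a Pareto front [Zhang and Golovin, 2020; Zhang, 2024], with exponents that deteriorate in the number of objectives. Botros et al. [2024] choose weights greedily for the same purpose. Geometrically, our value set is a Minkowski sum of polytopes, and it is a zonotope when $K=2$. Stinson et al. [2016], building on Damle and Sun [2017], sample zonotope vertices by maximizing Gaussian objectives. They relate the probability of a vertex to its height above the others, as in our pyramid example, and their sample bound is exponential in the dimension. Theorem 1 asks less of the samples than approximation of the set, and this allows a dimension-free bound. Eisenbrand et al. [2026] sample a zonotope adaptively, using its generators, to approximate containment.

In linear and logistic bandits, Maiti et al. [2026] characterize non-adaptive designs that are computed from the full arm set. Liu et al. [2026] obtain simple regret $\tilde O(d/\sqrt T)$ by maximizing uncertainty, and $\tilde O(d^{3/2}/\sqrt T)$ with Gaussian objectives whose covariance is updated every round. A barycentric spanner, computable by polynomially many sequential optimizations [Awerbuch and Kleinberg, 2008], also gives regret $\mathrm{poly}(d)/\sqrt T$ in our setting. These methods are not oblivious, so Theorem 3 does not apply to them. Our results measure the cost of replacing their instance-dependent computation with a single batch of scalarizations fixed in advance.

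Lemma 2 below combines the standard determinant update for optimal designs [Todd, 2016] with the leave-one-out counting argument of Gärtner and Welzl [2001] and Calafiore and Campi [2005]. Our likelihood and two-point testing arguments are standard [Lattimore and Szepesvári, 2020].

## 8 Conclusion

We determined how the worst-case regret of IMO³ depends on both of its budgets. Random scalarizations supply informative questions long before they cover the set of optimal policies, and the number of actions controls how soon.

Our upper and lower bounds differ by a factor $O(d^2)$, and we leave the exact dependence on $d$ open. The proof of the upper bound also uses the freedom to choose actions separately in each context. It would be useful to know which constrained policy classes admit a similar bound.

## Appendix A: Random Scalarizations and Width

Lemma 1 constructs the cones of ties. We then prove Theorem 1 and extend it to clipped estimators.

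**Lemma 1.** *Let $u$ be a unit vector with $w=w(u)>0$. There are a distribution $\mu$ on $\mathcal X$ and cones $H_x=\{y\in F_x:c_x^\top y\le0\}$, where $F_x\subseteq u^\perp$ is a subspace of dimension $n-m$ and $c_x\in\mathbb R^d$, such that for all $\xi\in u^\perp$ and $t>0$,*

$$u^\top\big(v(\xi+tu)-v(\xi-tu)\big)\ge\frac w2\,\mu\{x:\operatorname{dist}(\xi,H_x)\le tw/8\}.\tag{2}$$

*Proof.* Fix $x$ and write $q_a=q(x,a)$. Let $a^+$ and $a^-$ maximize and minimize $u^\top q_a$. Put $w_x=u^\top(q_{a^+}-q_{a^-})$, so that $w=\sum_xp_xw_x$. We choose $H_x$ so that both $a^+$ and $a^-$ maximize $y^\top q_a$ for every $y\in H_x$.

- If $m=n$, take $F_x=\{0\}$.
- If $m<n$ and $K=2$, impose the single equation $y^\top q_1=y^\top q_2$ and take $c_x=0$.
- Otherwise $K=m+2\ge3$. Pick an action $a^\circ\notin\{a^+,a^-\}$. Impose the $m$ equations that tie the other $K-1$ actions, and take $c_x=q_{a^\circ}-q_{a^+}$.

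In the last two cases, $F_x$ is any $(n-m)$-dimensional space of solutions in $u^\perp$.

An optimal policy is optimal in each context. Let $q^+$ and $q^-$ be the mean action values in context $x$ of the policies behind $v(\xi+tu)$ and $v(\xi-tu)$. For $y\in H_x$,

$$(\xi+tu)^\top(q^+-q_{a^+})\ge0\ge y^\top(q^+-q_{a^+}).$$

Therefore $t\,u^\top(q^+-q_{a^+})\ge-2\|\xi-y\|$. In the same way, $t\,u^\top(q^--q_{a^-})\le2\|\xi-y\|$. It follows that

$$u^\top(q^+-q^-)\ge w_x-4\operatorname{dist}(\xi,H_x)/t.$$

Optimality also gives $(\xi+tu)^\top(q^+-q^-)\ge0\ge(\xi-tu)^\top(q^+-q^-)$, so $u^\top(q^+-q^-)\ge0$. Together,

$$u^\top(q^+-q^-)\ge(w_x-w/2)_+\,\mathbf 1\{\operatorname{dist}(\xi,H_x)\le tw/8\}.$$

Take $\mu(x)\propto p_x(w_x-w/2)_+$. The normalizing constant is at least $w/2$, so averaging over $p$ proves (2). ∎

**Proof of Theorem 1.** Since $a\,\Phi(\tau/a,\rho)\le\Phi(\tau,\rho)$ for $0<a\le1$, we may assume $\|u\|=1$. Write $w=w(u)\le2$. We may also assume $w>8\tau$, so that $\beta=4\tau/w<1/2$. With $\mu$ and $H_x$ from Lemma 1, define on $u^\perp$

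$$r(\xi)=\min\big\{s\ge0:\ \mu\{x:\operatorname{dist}(\xi,H_x)\le s\}>\beta\big\}.$$

Each distance function is 1-Lipschitz and positively homogeneous, and hence so is their quantile $r$. By minimality,

$$\mu\{x:\operatorname{dist}(\xi,H_x)<r(\xi)\}\le\beta.\tag{3}$$

From now on $g=\xi+Zu$, where $\xi$ is standard Gaussian in $u^\perp$ and $Z\sim N(0,1)$ is independent of $\xi$. Set

$$\delta=\sqrt m\,w/8\le\sqrt m/4,\qquad\eta=\mathbb P(r(\xi)\le\delta),\qquad b=\eta^{1/n}/\delta.$$

*Step 1: small values of $r$ are rare.* Suppose that $r(\xi)\le\delta$ and $|Z|\ge\sqrt m$. The right side of (2) with $t=|Z|$ then exceeds $\beta w/2=2\tau$. So at least one of the two vectors $\xi\pm Zu$ satisfies $|u^\top v(\cdot)|>\tau$. Both are standard Gaussian, which gives $\eta\,\mathbb P(|Z|\ge\sqrt m)\le2\rho$.

Writing $\sqrt mZ$ as a sum of $m$ independent standard normals shows that $\mathbb P(Z\ge\sqrt m)\ge\mathbb P(Z\ge1)^m\ge7^{-m}$. Thus

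$$\eta\le7^m\rho.\tag{4}$$

*Step 2: dilation.* Dilating a subset of $\mathbb R^n$ by $a\ge1$ multiplies its Gaussian measure by at most $a^n$. By homogeneity of $r$,

$$\mathbb P(r(\xi)\le s)\le(bs)^n\qquad\text{for }s\ge\delta.\tag{5}$$

Each cone is defined by $m$ equations and one inequality, so $\mathbb E\operatorname{dist}(\xi,H_x)^2\le m+1\le2m$. By (3), we have $r(\xi)^2\le2\sum_x\mu(x)\operatorname{dist}(\xi,H_x)^2$. Hence $\mathbb E\,r(\xi)^2\le4m$, and Markov's inequality gives $\mathbb P(r(\xi)\le3\sqrt m)\ge1/2$. Now (5) yields

$$m^{-1/2}\le6b.\tag{6}$$

Equivalently, $w\le48\eta^{1/n}$. If $m=n$, then (4) gives $w\le336\rho^{1/m}$ and we are done. Assume from now on that $m<n$.

*Step 3: a negative moment.* Let $\bar r=\min\{\max\{r,\delta\},\sqrt m\}$, which is again 1-Lipschitz. By (5), we have $\mathbb P(\max\{r(\xi),\delta\}\le s)\le(bs)^n$ for every $s>0$. Therefore

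$$\mathbb E\max\{r(\xi),\delta\}^{-m}\le\int_0^\infty\min\{1,b^ns^{-n/m}\}\,ds=\frac{n}{n-m}\,b^m\le(2b)^m,$$

where we used $n/(n-m)\le m+1\le2^m$. Combining this with (6),

$$\mathbb E\,\bar r(\xi)^{-m}\le(2b)^m+m^{-m/2}\le(8b)^m.\tag{7}$$

*Step 4: every cone contributes.* Fix $x$ and split $\xi=y+z$, where $y\in F_x$ and $z\perp F_x$. The two parts are independent, $z$ is an $m$-dimensional standard Gaussian, and $\mathbb P(y\in H_x)\ge1/2$. If $y\in H_x$ and $\|z\|<\bar r(y)/2$, the Lipschitz property gives

$$\operatorname{dist}(\xi,H_x)\le\|z\|<\bar r(\xi)\le\tfrac32\bar r(y).$$

The ball $\{\|z\|<\bar r(y)/2\}$ contains an open cube of half-side $\bar r(y)/(2\sqrt m)\le1/2$. The standard normal density exceeds $1/3$ on $[-1/2,1/2]$. Given $y$, the ball therefore has probability at least $(\bar r(y)/(3\sqrt m))^m$. The powers of $\bar r(y)$ cancel, and

$$\mathbb E\big[\bar r(\xi)^{-m}\,\mathbf 1\{\operatorname{dist}(\xi,H_x)<\bar r(\xi)\}\big]\ge\frac12\Big(\frac2{9\sqrt m}\Big)^m\ge(9\sqrt m)^{-m}.\tag{8}$$

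*Step 5: averaging over contexts.* If $r(\xi)\le\delta$, then $\bar r(\xi)=\delta$. Otherwise $\bar r(\xi)\le r(\xi)$, and by (3) the indicator in (8) has $\mu$-average at most $\beta$. Averaging (8) over $\mu$ and using (7),

$$(9\sqrt m)^{-m}\le\eta\,\delta^{-m}+\beta(8b)^m.$$

We multiply by $\delta^m$ and apply (4) to get

$$\Big(\frac w{72}\Big)^m\le7^m\rho+\frac{4\tau}w\,56^m\rho^{m/n}.$$

One of the two terms on the right is at least half of the left side. In the first case, $w\le1008\rho^{1/m}$. In the second, $w^{m+1}\le8\cdot4032^m\,\tau\rho^{m/n}$. Both imply $w\le4032\,\Phi(\tau,\rho)$. ∎

**Clipped estimators.** With clipping, Wang et al. [2022] optimize over policies that satisfy $\pi(a\mid x)\le M\pi_0(a\mid x)$. The values available in a context then form a polytope of dimension at most $K-1$ with at most $3^K$ vertices.

If $m=n$, or if this polytope has dimension at most $m$, we can choose $F_x$ so that all of its points are tied. Otherwise its dimension is $m+1\ge2$. A path from its lowest to its highest vertex contains an edge of $u$-width at least $3^{-K}w_x$. This edge lies in a facet, whose normal cone is defined by $m$ equations and one inequality. We use this cone to define $H_x$, and the endpoints of the edge in place of $q_{a^\pm}$.

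Lemma 1 then holds with $w$ replaced by some $w'\in[3^{-K}w,w]$. The proof above uses only (2) and $w\le2$. So Theorem 1, and with it Theorem 2, holds with an additional factor $3^K$.

## Appendix B: Regret Analysis

Lemma 2 shows that the G-optimal design of a sample also controls most unsampled extreme points, and Lemma 3 bounds the estimation error. Together with Theorem 1, they give the upper bound. Lemma 4 then reduces the lower bound to the constructions of Section 3. We write $\|u\|_A^2=u^\top Au$, and $A^+$ for the pseudoinverse of $A$.

### B.1 Upper Bound

We use the theorem of Kiefer and Wolfowitz [1960]. For vectors $v_i$ that span a $k$-dimensional space, a design $\alpha$ is G-optimal if and only if $G=\sum_i\alpha_iv_iv_i^\top$ has maximal determinant on that space. In that case $\max_iv_i^\top G^+v_i=k$. By strict concavity of $\log\det$, the optimal matrix $G$ is unique.

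**Lemma 2.** *Let $v_1,\dots,v_{L+1}\in\mathbb R^d$ be i.i.d., and let $G$ be the optimal design matrix of the first $L$ of them. Then*

$$\mathbb P\big(v_{L+1}v_{L+1}^\top\not\preceq5d\,G\big)\le\frac{2d}{L+1}.$$

*Proof.* We work in the span of all $L+1$ vectors, and may assume that its dimension $k$ is positive. Let $\alpha$ and $\bar G$ be an optimal design and its matrix for all the vectors. Let $G_{-i}$ be the optimal matrix when $v_i$ is left out.

Suppose that $\alpha_i\le1/(2d)$. Then

$$\det(\bar G-\alpha_iv_iv_i^\top)=(1-\alpha_iv_i^\top\bar G^{-1}v_i)\det\bar G\ge\tfrac12\det\bar G.$$

So the remaining vectors span the space, and $\det G_{-i}\ge\frac12\det\bar G$. Put $\ell=v_i^\top G_{-i}^{-1}v_i$. By optimality of $\bar G$,

$$\det\bar G\ge\det\frac{kG_{-i}+v_iv_i^\top}{k+1}=\Big(\frac k{k+1}\Big)^k\Big(1+\frac\ell k\Big)\det G_{-i}\ge\frac{1+\ell/k}{2e}\det\bar G.$$

Hence $\ell\le(2e-1)k\le5d$, which means that $v_iv_i^\top\preceq5d\,G_{-i}$. Fewer than $2d$ indices have $\alpha_i>1/(2d)$, so the lemma follows by exchangeability. ∎

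**Lemma 3.** *Suppose that $X_1,\dots,X_T$ lie in the unit ball and are chosen before any feedback. Let $A=\sum_tX_tX_t^\top$ and $u=(\theta_*-\hat\theta)/2$. Then $\|u\|\le1$ and $\mathbb E\|u\|_A^2\le9d$.*

*Proof.* Both $\theta_*$ and $\hat\theta$ lie in the unit ball, so $\|u\|\le1$. Let $s=\sum_t(Y_t-h(\theta_*^\top X_t))X_t$. The log-likelihood at $\hat\theta$ is at least that at $\theta_*$, and $h'\ge1/6$ on $[-1,1]$. Taylor's theorem gives

$$0\le s^\top(\hat\theta-\theta_*)-\tfrac1{12}\|\hat\theta-\theta_*\|_A^2.$$

Since $s$ lies in the range of $A$, the Cauchy–Schwarz inequality gives $\|u\|_A\le6\|s\|_{A^+}$. Given the $X_t$, the responses are independent with variance at most $1/4$. Hence $\mathbb E\|s\|_{A^+}^2\le d/4$. ∎

**Proof of Theorem 2.** Let $G$ be the design matrix computed by IMO³. For a fresh Gaussian $g$, define

$$\rho=\mathbb P\big(v(g)v(g)^\top\not\preceq5d\,G\ \big|\ G\big).$$

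Lemma 2 gives $\mathbb E\rho\le2d/L$. For every realization of $G$, Theorem 1 gives

$$w(u)\le C_0\,\Phi\big(\sqrt{5d}\,\|u\|_G,\ \rho\big)\quad\text{simultaneously for all }\|u\|\le1.\tag{9}$$

Given $v_1,\dots,v_L$, the vectors $(G^+)^{1/2}X_t$ are i.i.d. They have identity second moment on the range of $G$ and squared norm at most $d$. Their empirical second moment is therefore within $d/\sqrt T$ of this identity in expected Frobenius norm. By Markov's inequality, the event $A\succeq TG/2$ fails with probability at most $2d/\sqrt T$.

Take $u$ as in Lemma 3 and let $\tau=\sqrt{10d/T}\,\|u\|_A$, so that $\mathbb E\tau\le10d/\sqrt T$. When $A\succeq TG/2$, inequalities (1) and (9) give $\hat R\le2C_0\Phi(\tau,\rho)$. In every case $\hat R\le2$. By concavity of $\Phi$,

$$\mathbb E\hat R\le2C_0\,\Phi\Big(\frac{10d}{\sqrt T},\frac{2d}L\Big)+\frac{4d}{\sqrt T}\le(20C_0+4)\,\Phi\Big(\frac d{\sqrt T},\frac dL\Big).\qquad∎$$

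### B.2 Lower Bound

**Lemma 4.** *Fix $(p,q)$ and a unit vector $u$. If an algorithm always satisfies $\sum_t(u^\top X_t)^2\le1$, then its expected regret, averaged over $\theta_*\in\{u,-u\}$, is at least $w(u)/4$.*

*Proof.* The KL divergence between Bernoulli laws with means $h(z)$ and $h(-z)$ is $z\tanh(z/2)\le z^2/2$. By the chain rule and Pinsker's inequality, the two laws of the interaction are within total variation $1/2$. The regrets of any policy under $u$ and $-u$ are nonnegative and sum to $w(u)$. So the two expected regrets sum to at least $w(u)/2$. ∎

We need two estimates. First, if $z\sim N(0,I_k)$ and $Z\sim N(0,1)$ are independent, then

$$\mathbb P(\|z\|\le s|Z|)\le s^k.\tag{10}$$

Indeed, the event implies $\|z\|/\sqrt{\|z\|^2+Z^2}\le s$. This ratio has density proportional to $y^{k-1}(1-y^2)^{-1/2}$ on $[0,1)$, and the second factor is increasing.

Second, let $P_U$ be the projection onto a uniformly random $m$-dimensional subspace $U\subseteq\mathbb R^n$. For a fixed unit vector $\omega$,

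$$\mathbb P(\|P_U\omega\|\le ms)\le(s\sqrt{enm})^m\le(2ds)^m.\tag{11}$$

This follows from Lemma 2.2 of Dasgupta and Gupta [2003], which gives $\mathbb P(\|P_U\omega\|^2\le\gamma m/n)\le(\gamma e^{1-\gamma})^{m/2}$ for $m<n$ and $\gamma<1$. When $m=n$ or $\gamma\ge1$, inequality (11) is immediate.

**Blocks.** Fix a unit vector $u$, an $m$-dimensional subspace $U\subseteq u^\perp$, and $\varepsilon\in(0,1]$. A *block* is the following collection of contexts.

- If $m\ge2$, then $K\ge m+2$. The block has one context. Its action values are $\varepsilon u$ and the vertices of a regular simplex inscribed in the unit sphere of $U$.
- If $m=1$, let $s$ be a unit vector in $U$. The block has two equally likely contexts, with action values $\pm(s+\varepsilon u)/2$ and $\pm(s-\varepsilon u)/2$, respectively.

Any further actions duplicate existing ones. In the first case, the simplex has inradius $1/m$. In the second, the value set is the rhombus with vertices $\pm s/2$ and $\pm\varepsilon u/2$. In both cases $w(u)=\varepsilon$ and

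$$|u^\top v(\theta)|\le\varepsilon\,\mathbf 1\{\|P_U\theta\|\le m\varepsilon|u^\top\theta|\}.\tag{12}$$

A *mixture* consists of $J$ equally weighted blocks with the same $u$ and $\varepsilon$, and independent uniformly random subspaces $U\subseteq u^\perp$. It also has $w(u)=\varepsilon$. Let $S(\theta)=|u^\top\theta|/\|P_{u^\perp}\theta\|$. By (11) and (12), for fixed $u$ and $\theta$,

$$|u^\top v(\theta)|\le\varepsilon\bar B,\qquad\mathbb E\bar B\le\min\{1,2d\varepsilon S(\theta)\}^m,\tag{13}$$

where $\bar B$ is an average of $J$ i.i.d. Bernoulli variables.

**Proof of Theorem 3.** We give one random construction for each term of $\Phi$, with $u$ uniform on the sphere. In each construction, with probability at least $1/2$,

$$|u^\top v(\theta_i)|\le T^{-1/2}\quad\text{for all }i\le L.\tag{14}$$

The same bound then holds on the convex hull of the $v(\theta_i)$. We condition on $u$, the pair $(p,q)$, and the scalarizations, and apply Lemma 4. The average regret is at least $\varepsilon/8$, and so some instance has expected regret at least $\varepsilon/8$.

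*First term.* Take one block with $\varepsilon=T^{-1/2}$. Then (14) always holds.

*Second term.* Take one uniformly rotated block with $\varepsilon=(2L)^{-1/m}/m$. By rotation invariance, the event in (12) has the same probability for each $\theta_i$ as for a Gaussian vector. By (10), this probability is at most $(m\varepsilon)^m=1/(2L)$. A union bound gives (14) with probability at least $1/2$.

*Third term.* Take a mixture with $J=3LT$ and

$$\varepsilon=\frac1{8d}\big(T^{-1/2}L^{-m/n}\big)^{1/(m+1)}.$$

By (10) and a union bound, with probability at least $3/4$, every $\theta_i$ satisfies $S(\theta_i)\le(4L)^{1/n}\le4L^{1/n}$. Condition on such $u$ and $\theta_1,\dots,\theta_L$. For each $i$, (13) gives

$$\varepsilon\,\mathbb E\bar B\le\varepsilon\,(8d\varepsilon L^{1/n})^m=\frac{T^{-1/2}}{8d}.$$

The variance of $\varepsilon\bar B$ is at most $1/(4J)$. By Chebyshev's inequality, $\mathbb P(\varepsilon\bar B>T^{-1/2})\le T/J=1/(3L)$. So (14) holds with probability at least $\frac34\cdot\frac23=\frac12$.

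Each choice of $\varepsilon$ is at least $1/(8d)$ times the corresponding term of $\Phi(T^{-1/2},L^{-1})$. Taking the largest term proves the theorem with $c=1/192$. ∎

Signed action values are not essential for IMO³ itself. Its scalarizations are rotation invariant, so we may fix $u$ orthogonal to the all-ones vector $\mathbf 1$. Replacing $q$ by $(q+\mathbf 1)/(2\sqrt d)$ then puts all values in $[0,1]^d$ and preserves the optimal policies. It divides the lower bound by $2\sqrt d$.

## Appendix C: Baselines

**Proof of Theorem 4.** In this proof, implicit constants depend only on $d$. For Gaussian $g$, the variable $S=S(g)$ has density proportional to $(1+s^2)^{-d/2}$ on $s>0$. Define

$$\psi(\varepsilon)=\varepsilon^2\,\mathbb E\min\{1,\varepsilon S\}^{2m}.$$

Splitting the integral at $s=1/\varepsilon$ shows that, for $0<\varepsilon\le2$,

$$\psi(\varepsilon)\asymp\begin{cases}\varepsilon^{d+1}&\text{if }d<2m+1,\\\varepsilon^{d+1}\log(4/\varepsilon)&\text{if }d=2m+1,\\\varepsilon^{2m+2}&\text{if }d>2m+1.\end{cases}$$

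Thus $\psi(\varepsilon_T)\asymp1/T$. Note also that $\psi(\varepsilon)/\varepsilon^2$ is nondecreasing.

*Upper bound for Rand-T.* Let $\Sigma=\mathbb E\,v(g)v(g)^\top$. We first show that

$$\|u\|_\Sigma^2\gtrsim\psi(w(u))\qquad\text{for all }\|u\|\le1.\tag{15}$$

By monotonicity of $\psi(\varepsilon)/\varepsilon^2$, it suffices to treat unit vectors with $w=w(u)>0$. Write $g=\xi+Zu$ and $\omega=\xi/\|\xi\|$, so that $\omega$ is independent of $S$. Let $D$ be the left side of (2) with $t=|Z|$. Then $\mathbb ED^2\le4\|u\|_\Sigma^2$ and

$$D\ge\frac w2\,\mu\{x:\operatorname{dist}(\omega,H_x)\le wS/8\}.$$

If $m=n$, then $\mathbb ED^2\gtrsim w^2\,\mathbb P(wS\ge8)\asymp w^{d+1}\asymp\psi(w)$.

If $m<n$, then $\operatorname{dist}(\omega,F_x)^2$ has the $\mathrm{Beta}(m/2,(n-m)/2)$ law. By symmetry,

$$\mathbb P(\operatorname{dist}(\omega,H_x)\le s)\ge\tfrac12\,\mathbb P(\operatorname{dist}(\omega,F_x)\le s)\gtrsim\min\{1,s\}^m.$$

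Hence $\mathbb E[D\mid S]\gtrsim w\min\{1,wS\}^m$, and Jensen's inequality proves (15).

Now take $u$ and $A$ as in Lemma 3, and let $X$ be a fresh copy of $v(g)$. Since $A+XX^\top+I\preceq2(A+I)$, exchangeability gives

$$\mathbb E\operatorname{tr}\big(\Sigma(A+I)^{-1}\big)\le2\,\mathbb E\,X^\top(A+XX^\top+I)^{-1}X\le\frac{2d}{T+1}.$$

We also have $\|u\|_\Sigma^2\le\|u\|_{A+I}^2\operatorname{tr}(\Sigma(A+I)^{-1})$. Lemma 3 and the Cauchy–Schwarz inequality therefore give $\mathbb E\|u\|_\Sigma\lesssim T^{-1/2}$. Finally, monotonicity of $\psi(\varepsilon)/\varepsilon^2$ implies

$$w(u)\le\varepsilon_T+\varepsilon_T\sqrt{\psi(w(u))/\psi(\varepsilon_T)}.$$

Taking expectations and using (1) and (15) gives $\mathbb E\hat R\lesssim\varepsilon_T$.

*Lower bound for Rand-T.* Take a mixture with $J=4T$ and $\varepsilon=c'\varepsilon_T$, where $c'\le1$. Averaging over both $g$ and the mixture, (13) gives

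$$\mathbb E(u^\top v(g))^2\le(2d)^{2m}\psi(\varepsilon)+\frac1J\le(2d)^{2m}c'^2\psi(\varepsilon_T)+\frac1{4T}.$$

This is at most $1/(2T)$ for a small enough $c'$ depending only on $d$. By Markov's inequality, $\sum_t(u^\top X_t)^2\le1$ with probability at least $1/2$. We condition on the mixture and the presented vectors, and Lemma 4 gives average regret at least $\varepsilon/8$.

*Lower bound for Rand-P.* Take $2T$ equally likely contexts, each with action values $u,-u,0,\dots,0$, so that $w(u)=2$. A uniformly random policy is independent across contexts and symmetric in the actions. Hence $\mathbb E(u^\top X_t)^2\le1/(2T)$. Markov's inequality and Lemma 4 give average regret at least $1/4$. ∎

**Proof of Claim 1.** Let $\varepsilon=(2L)^{-1/n}/\sqrt d$, and let the two action values be

$$0\qquad\text{and}\qquad\frac12\Big(\varepsilon e_1-\frac1{\sqrt d}\sum_{j\ge2}e_j\Big).$$

Each scalarization has the direction of $(|g_1|,\dots,|g_d|)$ for a Gaussian $g$. The second action is optimal only if $\sum_{j\ge2}|g_j|\le\sqrt d\,\varepsilon|g_1|$. By (10), this has probability at most $1/(2L)$. So with probability at least $1/2$, every pre-selected value is zero and the feedback does not depend on $\theta_*$.

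A policy that takes the second action with probability $\lambda$ has regret $(1-\lambda)\varepsilon/2$ under $\theta_*=e_1$. Under $\theta_*=e_2$, its regret is $\lambda/(2\sqrt d)\ge\lambda\varepsilon/2$. One of these two instances therefore has expected regret at least $\varepsilon/8\ge L^{-1/n}/(16\sqrt d)$. ∎
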